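\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\am}{\alpha\mu_E}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Sample Size Thresholds for Veronese-Whitney Antimeans on Planar Kendall Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{s:1}

The shape of $k$ labeled landmarks in the plane is a point $[z]$ of the complex projective space $\mathbb CP^{k-2}$, where $z$ is a unit vector in $\mathbb C^d$ and $d=k-1$ (see Kendall (1984)\cite{Ke}). The Veronese-Whitney (VW) embedding $[z]\mapsto zz^*$ induces a chord distance, which after division by $\sqrt2$ is
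\[
\rho([u],[v])=(1-|u^*v|^2)^{1/2}\in[0,1].
\]
For a random shape $X=[Z]$ with distribution $Q$, the minimizers of the Fr\'echet function $p\mapsto E\rho^2(p,X)$ are the {\em VW means} (see Bhattacharya and Patrangenaru (2005)\cite{BP}), and its maximizers are the {\em VW antimeans} (see Patrangenaru, Guo and Yao (2016)\cite{PGY}). Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A=E(ZZ^*)$. They sum to one, and we call $\lambda=(\lambda_j)$ the {\em spectrum} of $Q$. Since $E\rho^2([u],X)=1-u^*Au$, the antimeans are given by the eigenvectors for $\lambda_1$. If $\lambda_1<\lambda_2$ there is only one, denoted $\am(Q)$.

Wang and Patrangenaru (2018)\cite{WP} proposed large sample and bootstrap confidence regions around the sample VW antimean, for fixed $k$ and $Q$. In their examples the bootstrap antimeans were much more dispersed than the bootstrap means. The gap $\lambda_2-\lambda_1$ is at most $1/(k-2)$, and it is far smaller for concentrated data. One would therefore like to know how large the sample size $n$ must be, and whether another estimator could manage with fewer observations.

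We answer these questions for the class $\mathcal P(\lambda)$ of all distributions with a given spectrum, where $\lambda_1<\lambda_2$ and $k\ge4$. Both $k$ and $\lambda$ may depend on $n$ in any way. Throw $n$ times a die whose faces have probabilities $\lambda_1,\dots,\lambda_d$, let $N_1,\dots,N_d$ be the counts, and put
\begin{equation}\label{eq:def}
N_*=\min_{j\ge2}N_j,\qquad \pi_n=P(N_*\le N_1),\qquad
\eps_n=\frac{\sqrt{\lambda_1/n}}{\lambda_2-\lambda_1}.
\end{equation}
Thus $\pi_n$ is the probability that the least likely face fails to be strictly the least frequent. Our results are the following.
\begin{enumerate}
\item The antimean can be estimated consistently, uniformly over $\mathcal P(\lambda)$, {\em if and only if} $\pi_n\to0$. In that case the sample antimean converges at the rate $\eps_n$, with no logarithmic factor, and no estimator has a better uniform rate.
\item If $n\lambda_1\to\infty$, the criterion is exact at each confidence level $1-\beta>1/2$. Shrinking confidence balls with uniform asymptotic coverage at least $1-\beta$ exist if and only if $\eps_n\to0$ and $\limsup\pi_n\le\beta$.
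\item An explicit ball around the sample antimean, computed from the two smallest sample eigenvalues, has coverage at least $1-\beta$ for all $n$, $k$ and $Q$. If $\liminf n\lambda_1>0$, it shrinks whenever $\pi_n\to0$. In an example where it shrinks, the nonpivotal bootstrap ball is the whole shape space.
\end{enumerate}
These are worst case statements over $\mathcal P(\lambda)$, and a particular distribution may need fewer observations.

The closest lower bound for Fr\'echet means is due to Hundrieser, Eltzner and Huckemann (2024)\cite{HEH}. It shows that uniform estimation fails near a distribution with several means, but does not give the sample size needed for a given gap. Minimax bounds for principal components are known in Gaussian and sub-Gaussian models (see Vu and Lei (2013)\cite{VL}, Wahl (2022)\cite{Wa}). For the top eigenvector of bounded data, Jain et al. (2016)\cite{Ja} obtained a leading error term free of logarithms once $n$ is large enough. Finite sample regions for VW means were constructed by Hotz and Kelma (2016)\cite{HK}. Applied to antimeans, their method puts the total variance $1-\sum\lambda_j^2\ge(k-2)\lambda_1$ in the place of $\lambda_1$ under the square root in $\eps_n$.

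It is well known that distributions on an orthonormal basis force the logarithm in the matrix Chernoff inequality (see Tropp (2012)\cite{Tr}). That inequality does not show that they are the hardest case for every spectrum, and the Gaussian comparison bound of Tropp (2025)\cite{Tr2} also retains a factor $d$. Our main tool is a lower tail inequality in which each population eigenvalue has its own optimal Chernoff parameter.

In Section \ref{s:2} we prove the lower bounds and give an example. Section \ref{s:3} contains the matrix inequalities. In Section \ref{s:4} we show that the sample antimean attains the lower bounds, and we construct the confidence region. All proofs apply unchanged to axial data on $\mathbb RP^{d-1}$, $d\ge3$.

\section{Lower bounds for VW antimeans on $\mathbb CP^{k-2}$}\label{s:2}

Throughout, $[Z_1],\dots,[Z_n]$ is a random sample from $Q$, and
\[
a=n\lambda_1,\qquad b=n\lambda_2,\qquad\text{so that}\qquad \eps_n=\sqrt a/(b-a).
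\]
Since $d\ge3$, we have $\lambda_1\le1/3$ and $\lambda_2\le1/2$. Estimators may be randomized and may depend on $\lambda$. The letter $C$ denotes absolute constants, and $e_1,\dots,e_d$ is the canonical basis.

\begin{theorem}\label{th:lower}
Let $\lambda_1<\lambda_2$. For every $n$ and every estimator $\hat\alpha$ the following hold.

$(a)$ We have $P(N_*=N_1)\le\max_iP(N_1=i)$, and
\[
\sup_{Q\in\mathcal P(\lambda)}P_Q\big(\rho(\hat\alpha,\am)\ge1/\sqrt2\big)\ \ge\ \pi_n-\tfrac12P(N_*=N_1)\ \ge\ \tfrac12\pi_n .
\]

$(b)$ For $0<\tau<1$,
\[
\sup_{Q\in\mathcal P(\lambda)}P_Q\big(\rho(\hat\alpha,\am)\ge\tfrac12\min(1,\tau\eps_n)\big)\ \ge\ \tfrac12(1-\tau).
\]
\end{theorem}

{\bf Proof.} (a) We reduce to the selection of the least probable multinomial cell (see Alam and Thompson (1972)\cite{AT}). Draw a uniform permutation $\sigma$ and let $Q_\sigma$ give mass $\lambda_{\sigma(i)}$ to $[e_i]$. Its antimean is $[e_{\sigma^{-1}(1)}]$. A point is at distance less than $1/\sqrt2$ from at most one $[e_i]$, so $\hat\alpha$ yields a guess of $\sigma^{-1}(1)$.

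If the observed counts satisfy $n_i\le n_{i'}$, then $\lambda_1^{n_i}\lambda_j^{n_{i'}}\ge\lambda_1^{n_{i'}}\lambda_j^{n_i}$ for all $j$. Pairing permutations by the transposition of $i$ and $i'$ shows that $\sigma(i)=1$ has at least the posterior probability of $\sigma(i')=1$. A Bayes rule therefore chooses uniformly among the least frequent cells. It succeeds with probability at most $P(N_1<N_*)+\frac12P(N_1=N_*)$, which gives the displayed bound.

For the ties, realize $N_2,\dots,N_d$ as the counts among the first $n-N_1$ terms of an i.i.d. sequence in $\{2,\dots,d\}$ that is independent of $N_1$. Given this sequence, $N_1-N_*$ is strictly increasing in $N_1$, so it vanishes for at most one value of $N_1$.

(b) We may assume $\lambda_1>0$. Put $c=\lambda_1+\lambda_2$, $r=(\lambda_2-\lambda_1)/c$ and $\eta=\min\{r,\tau/\sqrt{2nc}\}$. Choose $\omega\in(0,\pi/2]$ with $\sin^2\omega=(1-r^2)/(1-\eta^2)$, and let $z_\pm=\cos(\omega/2)e_2\pm\sin(\omega/2)e_1$. Let $Q_\pm$ give mass $c(1\pm\eta)/2$ to $[z_+]$, mass $c(1\mp\eta)/2$ to $[z_-]$, and mass $\lambda_j$ to $[e_j]$ for $j\ge3$. The upper left block of $A$ is
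\[
\frac c2\begin{pmatrix}1-\cos\omega&\pm\eta\sin\omega\\ \pm\eta\sin\omega&1+\cos\omega\end{pmatrix}.
\]
Its eigenvalues are $c(1-r)/2=\lambda_1$ and $c(1+r)/2=\lambda_2$, so $Q_\pm\in\mathcal P(\lambda)$. The two antimeans are at distance $\eta\sin\omega/r$. This equals $1$ if $\eta=r$. Otherwise its square is at least $\eta^2(1-r^2)/r^2=2\lambda_2\tau^2\eps_n^2/c\ge\tau^2\eps_n^2$.

The Hellinger affinity of $Q_+$ and $Q_-$ is $1-c+c\sqrt{1-\eta^2}\ge1-c\eta^2$. Hence the squared total variation distance between the laws of the two samples is at most $1-(1-c\eta^2)^{2n}\le\tau^2$. Le Cam's two point argument completes the proof. \qed

\medskip
The use of discrete distributions is inessential when $\lambda_1>0$. Apply the constructions to the spectrum $(\lambda_j-t/d)/(1-t)$ and mix in the uniform distribution with a small weight $t$. This restores the spectrum $\lambda$, keeps the antimeans, and changes the law of the sample by at most $nt$ in total variation. The necessary conditions in Corollary \ref{co:main} below therefore persist if $Q$ must have an absolutely continuous component, as in \cite{WP}.

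A region that is valid for all distributions obeys a further bound, at every single $Q$. The argument is that of Bahadur and Savage (1956)\cite{BS}.

\begin{proposition}\label{pr:honest}
Suppose a region $R$ covers the antimean with probability at least $1-\beta$ whenever the antimean is unique. Then for each $Q\in\mathcal P(\lambda)$, with probability at least $1-\beta-\sqrt\beta$,
\[
\operatorname{diam}R\ \ge\ \sin\Big(\frac12\arctan\frac{\log(1/\beta)}{2n(\lambda_2-\lambda_1)}\Big).
\]
\end{proposition}

{\bf Proof.} Let $\nu_1,\nu_2$ be unit eigenvectors of $A$ for $\lambda_1,\lambda_2$. Put $z=(\nu_1+\nu_2)/\sqrt2$, $t=\log(1/\beta)/(2n)$ and $Q'=(Q+t\delta_{[z]})/(1+t)$. Diagonalizing a $2\times2$ block shows that $Q'$ has a unique antimean, at angle $\frac12\arctan(t/(\lambda_2-\lambda_1))$ from $[\nu_1]$. Since $Q^n\le(1+t)^n(Q')^n\le\beta^{-1/2}(Q')^n$, the region misses $\am(Q')$ with $Q$-probability at most $\sqrt\beta$. It misses $\am(Q)$ with probability at most $\beta$. \qed

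\medskip
Multinomial counts are negatively associated: increasing functions of disjoint sets of counts have nonpositive covariance (see Joag-Dev and Proschan (1983)\cite{JP}). Hence, for every $x$,
\begin{align}
\pi_n&\ge P(N_1\ge x)\,P(N_*\le x),\label{eq:na1}\\
P(N_*>x)&\le\exp\Big(-\sum_{j\ge2}P(N_j\le x)\Big).\label{eq:na2}
\end{align}
For $0<x\le u$ we write
\[
\Lambda(x,u)=u-x-x\log(u/x)\ \ge\ (u-x)^2/(2u).
\]

\subsection{Example}\label{sc:ex}
Fix $\kappa\in(0,1)$ and $c>0$, let $k\to\infty$, and suppose that
\[
\lambda_1=\kappa\lambda_2,\qquad \lambda_2=\dots=\lambda_{d-1},\qquad n\lambda_2\sim c\log k .
\]
The remaining eigenvalue $\lambda_d$ may be arbitrarily close to one, as it is for concentrated data. We have $N_1/b\to\kappa$ in probability. For fixed $u\in(0,1)$ and $2\le j<d$, Stirling's formula gives
\begin{equation}\label{eq:ld}
P(N_j\le ub)=k^{-c\Lambda(u,1)+o(1)},
\end{equation}
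and the probability for $j=d$ is no larger. Taking $u$ close to $\kappa$, the union bound shows that $\pi_n\to0$ if $c\Lambda(\kappa,1)>1$, and \eqref{eq:na2} shows that $\pi_n\to1$ if $c\Lambda(\kappa,1)<1$. The threshold is thus
\[
n^*=\frac{\log k}{\lambda_2-\lambda_1-\lambda_1\log(\lambda_2/\lambda_1)} .
\]

The anticovariance matrix does not detect this threshold. In terms of orthonormal eigenvectors $\nu_j$ of $A$, the population version of the complex anticovariance matrix in \cite{WP} has trace
\[
\sum_{j\ge2}(\lambda_j-\lambda_1)^{-2}E\big(|\nu_1^*Z|^2|\nu_j^*Z|^2\big)\le n\eps_n^2 .
\]
Here $\eps_n\to0$ for every $c>0$, so the normal approximation always predicts a vanishing error. Yet for $c\Lambda(\kappa,1)<1$, Theorem \ref{th:lower} shows that every estimator errs by at least $1/\sqrt2$ with worst case probability tending to one.

\section{Lower tails of the smallest sample eigenvalue}\label{s:3}

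In this section $y_1,\dots,y_n$ are i.i.d. vectors in $\mathbb C^p$ with $\|y_r\|\le1$. We put $T=\sum_ry_ry_r^*$ and $D=ET$, and we denote the eigenvalues of $D$ by $b_j$. The first lemma compares a divided difference with the mean of two derivatives, as in the mean value trace inequality of Mackey et al. (2014)\cite{Ma}.

\begin{lemma}\label{le:step}
Let $\phi:\mathbb R\to\mathbb R$ be smooth, with $\phi''\ge0$ and $\phi''''\ge0$. If $B$ is Hermitian and $\|y\|\le1$, then
\begin{equation}\label{eq:step}
\Tr\phi(B+yy^*)\le\Tr\phi(B)+y^*\{\phi(B+I)-\phi(B)\}y .
\end{equation}
\end{lemma}

{\bf Proof.} Since $t\mapsto\Tr\phi(B+tyy^*)$ is convex, it suffices to take $\|y\|=1$. Let $B'$ be any Hermitian matrix, with eigenvalues $s_i$ and orthonormal eigenvectors $u_i$, and put $q_i=|u_i^*y|^2$. By the divided difference formula for the derivative of a matrix function, the derivative of $y^*\phi'(B')y$ in the direction $I-yy^*$ equals
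\[
\sum_{i,j}q_iq_j\Big\{\frac{\phi''(s_i)+\phi''(s_j)}2-\int_0^1\phi''(ts_i+(1-t)s_j)\,dt\Big\}.
\]
This is nonnegative because $\phi''$ is convex. Hence $y^*\phi'(B+tyy^*)y\le y^*\phi'(B+tI)y$ for $t\ge0$. Integration over $t\in[0,1]$ gives \eqref{eq:step}. \qed

\begin{theorem}\label{th:chernoff}
Let $0<x<\min_jb_j$ and $h\ge1$, and put $\theta_j=\log(b_j/x)$. Then
\[
P\big(\lmin(T)\le x-h\big)\le C\sum_j(\theta_jh)^{-8}e^{-\Lambda(x,b_j)} .
\]
\end{theorem}

{\bf Proof.} We construct a trace supermartingale whose test function has different logarithmic slopes at different points.

{\em The test functions.} The function $\chi(\theta)=(1-e^{-\theta})/\theta$ is decreasing. For $u\ge x$ and $\theta>0$ put
\[
\gamma(u)=\int_x^u\chi(\log(u'/x))\,du',\qquad
H(\theta)=\max_{u\ge x}\{\theta\gamma(u)-u(1-e^{-\theta})\}.
\]
The expression in braces has derivative $\theta\{\chi(\log(u/x))-\chi(\theta)\}$ in $u$, so the maximum is attained at $u=xe^\theta$. It follows that $H'(\theta)=\gamma(xe^\theta)-x$ and $H''(\theta)=x(e^\theta-1)/\theta$. For $0\le t\le1$ define
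\[
K_t(\theta)=\theta x-8\log\theta-36\,\theta^{2/3}+tH(\theta),\qquad
\phi_t(s)=\inf_{\theta>0}e^{K_t(\theta)-\theta s}.
\]

Let $t>0$. Then
\[
v(\theta):=K_t''(\theta)=8\theta^{-2}+8\theta^{-4/3}+tx\int_0^1e^{u\theta}du>0,
\]
and $K_t'$ maps $(0,\infty)$ onto $\mathbb R$. So the infimum is attained at a smooth function $\theta=\theta(s)$, with $d\theta/ds=1/v$ and $\phi_t'=-\theta\phi_t$. Further differentiation gives $\phi_t''/\phi_t=\theta^2-1/v$ and
\[
\frac{\phi_t''''}{\phi_t}=\theta^4-\frac{6\theta^2}v+\frac3{v^2}-\frac{4\theta v'}{v^3}+\frac{v''}{v^4}-\frac{3v'^2}{v^5},
\]
where the derivatives of $v$ are taken in $\theta$. The formula for $v$ shows that
\[
v''\ge0,\qquad |v'|\le2v\max(1,1/\theta),\qquad 1/v\le\tfrac18\min(\theta^2,\theta^{4/3}).
\]
Therefore $\phi_t''\ge0$, and both for $\theta\le1$ and for $\theta\ge1$,
\[
\phi_t''''/\phi_t\ge\theta^4\big(1-\tfrac68-\tfrac8{64}-\tfrac{12}{512}\big)>0 .
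\]
Thus $\phi_t$ satisfies \eqref{eq:step}. So does $\phi_0$, because $\phi_t\to\phi_0$ pointwise as $t\downarrow0$. Indeed, for $s\ge x$ we have $\limsup\phi_t(s)\le\phi_0(s)=0$. For $s<x$ the convex functions $K_t(\theta)-\theta s$ converge to one that tends to $+\infty$ at both ends of $(0,\infty)$, so their minima converge.

{\em The supermartingale.} Put $\Gamma=\gamma(D)$. By the definition of $H$,
\begin{equation}\label{eq:H}
-(1-e^{-\theta})D\preceq H(\theta)I-\theta\Gamma\qquad\text{for all }\theta>0 .
\end{equation}
Let $t_r=1-r/n$, $T_r=\sum_{i\le r}y_iy_i^*$ and $M_r=\Tr\phi_{t_r}(T_r+t_r\Gamma)$. Condition on $y_1,\dots,y_{r-1}$. Let $s_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $T_{r-1}+t_r\Gamma$, and put $c_i=u_i^*Du_i/n\in[0,1]$. By \eqref{eq:step}, the conditional mean of $M_r$ is at most
\[
\sum_i\{(1-c_i)\phi_{t_r}(s_i)+c_i\phi_{t_r}(s_i+1)\}.
\]
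For every $\theta>0$, the $i$th term is at most
\[
\exp\{K_{t_r}(\theta)-\theta s_i-c_i(1-e^{-\theta})\}
\le\exp\{K_{t_{r-1}}(\theta)-\theta(s_i+u_i^*\Gamma u_i/n)\},
\]
by \eqref{eq:H}. We minimize over $\theta$ separately for each $i$, which bounds the $i$th term by $\phi_{t_{r-1}}\big(u_i^*(T_{r-1}+t_{r-1}\Gamma)u_i\big)$. Since $\phi_{t_{r-1}}$ is convex, Jensen's inequality shows that these numbers sum to at most $M_{r-1}$.

Hence $EM_n\le M_0$. Choosing $\theta=\theta_j$ in the definition of $\phi_1(\gamma(b_j))$, we get
\[
E\Tr\phi_0(T)\le\sum_j\phi_1(\gamma(b_j))\le\sum_je^{K_0(\theta_j)-(b_j-x)}\le\sum_j\theta_j^{-8}e^{-\Lambda(x,b_j)} .
\]
Finally, $\phi_0$ is nonnegative and nonincreasing. For $h\ge1$, the substitution $u=\theta h$ gives $\phi_0(x-h)\ge h^8\inf_{u>0}u^{-8}\exp(u-36u^{2/3})$, and this infimum is positive. Markov's inequality completes the proof. \qed

\medskip
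The Laplace transform method of \cite{Tr} bounds $P(\lmin(T)\le x)$ by
\[
\inf_{\theta>0}\sum_j\exp\{\theta x-b_j(1-e^{-\theta})\}.
\]
In $\sum_je^{-\Lambda(x,b_j)}$ the infimum is inside the sum, and the difference matters. Take $x=p\to\infty$ and $z\to\infty$ with $z^2=o(\log p)$. Let one eigenvalue be $x+z\sqrt x$ and all the others $x+(z+\sqrt{2\log p})\sqrt x$. Then $\sum_je^{-\Lambda(x,b_j)}\to0$. With a common $\theta$, the first term is eventually at least one if $\theta\ge3z/\sqrt x$, and the others sum to at least one if $\theta\le3z/\sqrt x$.

Near zero we need a separate estimate. The second half of its proof is a form of the quantum union bound (see Gao (2015)\cite{Ga}).

\begin{lemma}\label{le:zero}
$P(\lmin(T)\le1/4)\le4\sum_j(1-b_j/n)^n$.
\end{lemma}

{\bf Proof.} Put $W_r=(I-y_ry_r^*)^{1/2}$, $\Pi_r=W_r\cdots W_1$ and $\Sigma_r=E(\Pi_r\Pi_r^*)$. Then $\Sigma_0=I$ and $\Sigma_r=E(W_r\Sigma_{r-1}W_r)$. Let $c_1\ge\dots\ge c_p\ge0$ be the eigenvalues of $EW_r^2=I-D/n$. We claim that, for each $i$, the $i$ largest eigenvalues of $\Sigma_r$ sum to at most $\sum_{j\le i}c_j^r$.

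For orthogonal projections $R,R'$ of ranks $i,i'$, the number $\Tr(RW_rR'W_r)$ is at most $\Tr(RW_r^2)$ and at most $\Tr(R'W_r^2)$. Its mean is therefore at most $\sum_{j\le\min(i,i')}c_j$. Let $v_1\ge\dots\ge v_p$ be the eigenvalues of $\Sigma_{r-1}$ and $v_{p+1}=0$. Write $\Sigma_{r-1}=\sum_{i'}(v_{i'}-v_{i'+1})R'_{i'}$, with projections $R'_{i'}$ of rank $i'$. This gives $\Tr(R\Sigma_r)\le\sum_{j\le i}c_jv_j$, and the claim follows by induction and summation by parts. In particular $E\|\Pi_n\|^2\le\sum_jc_j^n$.

Now let $u$ be a unit vector and $u_r=\Pi_ru$. Then $\sum_r|y_r^*u_{r-1}|^2=1-\|u_n\|^2\le1$. Also $I-W_r$ is $y_ry_r^*$ times a number in $[0,1]$, so
\[
|1-u^*u_n|\le\sum_r|u^*y_r|\,|y_r^*u_{r-1}|\le(u^*Tu)^{1/2}.
\]
Thus $\lmin(T)\le1/4$ implies $\|\Pi_n\|\ge1/2$, and Markov's inequality applies. \qed

\section{Sample VW antimeans and confidence regions}\label{s:4}

Let $\ell_1\le\ell_2\le\cdots$ be the eigenvalues of $S=\sum_rZ_rZ_r^*$. The sample VW antimean is $[m]$, where $m$ is a unit eigenvector for $\ell_1$, chosen measurably if $\ell_1=\ell_2$.

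\subsection{Optimality of the sample VW antimean}\label{sc:4.1}

Let $Q\in\mathcal P(\lambda)$. In an eigenbasis of $A$ write $Z_r=(\xi_r,y_r)\in\mathbb C\times\mathbb C^{d-1}$, so that $\am=[e_1]$ and
\[
S=\begin{pmatrix}s&w^*\\ w&T\end{pmatrix},\qquad
s=\sum_r|\xi_r|^2,\quad w=\sum_r\bar\xi_ry_r,\quad T=\sum_ry_ry_r^* .
\]
Then $Es=a$, $\operatorname{Var}s\le a(1-\lambda_1)$, $Ew=0$ and $E\|w\|^2\le a$. The matrix $D=ET$ has eigenvalues $b_j=n\lambda_j\ge b$, $j\ge2$.

Near the threshold, $\lmin(T)-s$ can be much smaller than $b-a$. The next result shows that the error is nevertheless governed by the population gap. Resolvent expansions have been used to improve on the Davis-Kahan bound in other models (see e.g. Eldridge, Belkin and Wang (2018)\cite{EBW}).

\begin{proposition}\label{pr:rate}
Let $t\ge0$ and $h>0$, and assume $\delta:=b-t\ge\sqrt b$. Let $\mathcal G=\{s\le t,\ \lmin(T)\ge t+h\}$. Then
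\[
E\big[\rho^2([m],\am)\,1_{\mathcal G}\big]\le C\,\frac a{\delta^2}\Big(1+\frac b{\delta h}\Big)^2 .
\]
\end{proposition}

{\bf Proof.} On $\mathcal G$ we have $\ell_1\le s\le t<\lmin(T)$, so $m$ is proportional to $(1,-(T-\ell_1I)^{-1}w)$. Put $G=(T-tI)^{-1}$ on $\mathcal G$ and $G=0$ elsewhere. Then $\rho([m],\am)1_{\mathcal G}\le\|Gw\|$.

Let $\|\cdot\|_2$ be the $L^2$ norm of $\mathbb C^{d-1}$-valued functions of the sample, and let $E_r$ denote integration over the $r$th observation. Let $\mathcal H_q$ consist of sums of $L^2$ functions of at most $q$ observations, with $\mathcal H_{-1}=\{0\}$. By the Hoeffding decomposition,
\begin{equation}\label{eq:hoeff}
\sum_r\|u-E_ru\|_2^2\le q\|u\|_2^2\qquad(u\in\mathcal H_q).
\end{equation}
We claim that for $u\in\mathcal H_q$ there are $u'\in\mathcal H_{q+1}$ and $u''\in\mathcal H_{q-1}$ with
\begin{equation}\label{eq:split}
\begin{gathered}
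(T-D)u=u'+D^{1/2}u'',\\
\|u'\|_2\le\sqrt2(q+1)\|D^{1/2}u\|_2,\qquad\|u''\|_2\le\sqrt q\,\|u\|_2 .
\end{gathered}
\end{equation}
Put $Y_r=y_ry_r^*$, $u_r=u-E_ru$ and $f_r=(Y_r-D/n)u$, so that $E_rf_r=E_r(Y_ru_r)$. Take
\[
u'=\sum_r(f_r-E_rf_r),\qquad u''=D^{-1/2}\sum_rE_r(Y_ru_r).
\]
Clearly $u'\in\mathcal H_{q+1}$. Every Hoeffding component of $u_r$ involves the $r$th observation, so $u''\in\mathcal H_{q-1}$.

We have $E(Y_r-D/n)^2\preceq EY_r^2\preceq D/n$ and $\|Y_r-D/n\|\le1$. Also $D\succeq I$, because $b\ge\delta\ge\sqrt b$. Splitting $u=E_ru+u_r$ in $f_r$ and using \eqref{eq:hoeff}, we obtain
\[
\sum_r\|f_r\|_2^2\le2\|D^{1/2}u\|_2^2+2q\|u\|_2^2\le2(q+1)\|D^{1/2}u\|_2^2 .
\]
The two bounds in \eqref{eq:split} now follow by applying the Cauchy-Schwarz inequality and \eqref{eq:hoeff} to the identities
\[
\|u'\|_2^2=\sum_r\langle u'-E_ru',f_r\rangle,\qquad
\|u''\|_2^2=\sum_r\langle Y_rD^{-1/2}E_ru'',u_r\rangle .
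\]

Let $U_q$ and $V_q$ be the norms of the maps $f\mapsto Gf$ and $f\mapsto G(D/b)^{1/2}f$ from $\mathcal H_q$ to $L^2$. Then $U_q\le V_q$, $U_q\le U_{q+1}\le1/h$ and $V_{-1}=0$. Put $\zeta=\sqrt b/\delta\le1$. For $f\in\mathcal H_q$ with $\|f\|_2=1$, let $u=(D-tI)^{-1}(D/b)^{1/2}f$. Then $\|u\|_2\le1/\delta$, $\|D^{1/2}u\|_2\le\zeta$, and
\[
G(D/b)^{1/2}f=1_{\mathcal G}u-G(T-D)u .
\]
By \eqref{eq:split},
\[
V_q\le1/\delta+\sqrt2(q+1)\zeta U_{q+1}+\sqrt q\,\zeta V_{q-1}.
\]
Induction gives $U_q\le V_q\le C(1/\delta+\zeta U_{q+1})$ for $q\le2$. Using this for $q=1$ and $q=2$, we get $U_1\le C(1/\delta+\zeta^2/h)$. Since $w\in\mathcal H_1$ and $\|w\|_2^2\le a$, the proof is complete. \qed

\medskip
In the remainder of this subsection $k$ and $\lambda$ depend on $n$, limits are taken as $n\to\infty$, and $\sup_Q$ is over $\mathcal P(\lambda)$. The next proposition transfers information from the die to every member of this class.

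\begin{proposition}\label{pr:compare}
Let $x=x_n$ and $h=h_n$ be positive integers such that
\[
\liminf h/\sqrt x>0,\qquad(b-x-h)/\sqrt b\to\infty,\qquad\limsup P(N_*\le x+h)<1 .
\]
Then $\sup_QP_Q(\lmin(T)\le x-h)\to0$.
\end{proposition}

{\bf Proof.} Write $\Lambda_j=\Lambda(x,b_j)$ and $\theta=\log(b/x)$. By Theorem \ref{th:chernoff}, it suffices to show that $\theta h\to\infty$ and $\sum_{j\ge2}e^{-\Lambda_j}=O(1)$. We have $\Lambda_2\ge(b-x)^2/(2b)\to\infty$, while
\[
\Lambda_2=x(e^\theta-1-\theta)\le(\theta\sqrt x)^2e^{\theta\sqrt x}.
\]
Hence $\theta\sqrt x\to\infty$, and so $\theta h\to\infty$.

By \eqref{eq:na2}, $\sum_{j\ge2}P(N_j\le x+h)=O(1)$. The probabilities $P(N_j=i)$ are nondecreasing for $i\le b_j$. Together with Stirling's formula, this gives
\[
P(N_j\le x+h)\ge hP(N_j=x)\ge\frac h{C\sqrt x}\,e^{-\tilde\Lambda_j},
\]
where
\[
\tilde\Lambda_j=x\log\frac x{b_j}+(n-x)\log\frac{n-x}{n-b_j}.
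\]
Thus $\sum_{j\ge2}e^{-\tilde\Lambda_j}=O(1)$. If $\lambda_j\le1/2$, the inequality $\log u\le u-1$ yields
\[
\tilde\Lambda_j-\Lambda_j\le(b_j-x)^2/(n-b_j)\le4\lambda_j\Lambda_j .
\]
So $e^{-\Lambda_j}\le e^4e^{-\tilde\Lambda_j}$ when $\lambda_j\le1/2$ and $\lambda_j\Lambda_j\le1$. For all other $j$ we have $e^{-\Lambda_j}\le\min(1,1/\Lambda_j)\le2\lambda_j$, and these terms sum to at most $2$. \qed

\begin{theorem}\label{th:upper}
Put $\bar\pi=\limsup\pi_n$. Assume either that $(i)$ $\bar\pi=0$, or that $(ii)$ $n\lambda_1\to\infty$, $\eps_n\to0$ and $\bar\pi<1/2$. Then $\eps_n\to0$, and for every $M>0$
\[
\limsup_{n\to\infty}\ \sup_QP_Q\big(\rho([m],\am)>M\eps_n\big)\le\bar\pi+C/M^2 .
\]
\end{theorem}

{\bf Proof.} We first show that
\begin{equation}\label{eq:gap}
(b-a)/\sqrt b\to\infty,
\end{equation}
which implies $\eps_n\to0$. Under (ii) this follows from $a\to\infty$ and $(b-a)/\sqrt a\to\infty$. Under (i), the inequality $\pi_n\ge P(N_2=0)\ge4^{-b}$ gives $b\to\infty$. The variable $N_2-N_1$ is a sum of i.i.d. terms in $[-1,1]$, with mean $b-a$ and variance at least $b/2$. Since $P(N_2\le N_1)\le\pi_n\to0$, the Berry-Esseen theorem gives \eqref{eq:gap}.

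Passing to subsequences, we may assume that $a$ converges in $[0,\infty]$. In each of three cases we choose $t$ and $h$ so that $\limsup\sup_QP_Q(\mathcal G^c)$ exceeds $\bar\pi$ by arbitrarily little.

{\em Case 1: $a\to\infty$.} Let $\sigma^2=a(1-\lambda_1)$, and let $\bar\Phi$ be the standard normal tail function. Fix $z>0$ with $\bar\Phi(z)>\bar\pi$, and fix $0<\eta<z/3$. Put
\[
h=\lceil\eta\sigma\rceil,\qquad x=\lfloor a+z\sigma\rfloor-h,\qquad t=x-2h .
\]
Then $P(N_1\ge x+h)\to\bar\Phi(z)$, so \eqref{eq:na1} gives
\[
\limsup P(N_*\le x+h)\le\bar\pi/\bar\Phi(z)<1 .
\]
By \eqref{eq:gap} and Proposition \ref{pr:compare}, $\lmin(T)\ge t+h$ with probability tending to one, uniformly in $Q$. Next, $s$ is a sum of i.i.d. terms in $[0,1]$ with $\operatorname{Var}s\le\sigma^2$. Use Chebyshev's inequality when $\operatorname{Var}s\le\sigma$, and the Berry-Esseen theorem otherwise. This gives $\limsup\sup_QP_Q(s>t)\le\bar\Phi(z-3\eta)$, which can be made arbitrarily close to $\bar\pi$.

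{\em Case 2: $a$ has a limit in $(0,\infty)$.} Here (i) holds. Fix a large integer $t$, and put $h=1$ and $x=t+2$. By the Poisson limit theorem, $P(N_1\ge x+h)$ has a positive limit. Hence $P(N_*\le x+h)\to0$ by \eqref{eq:na1}, and Proposition \ref{pr:compare} applies again. Also $P_Q(s>t)\le a/t$.

{\em Case 3: $a\to0$.} Again (i) holds. Put $t=h=1/8$. Since $P(N_*=0)\le\pi_n\to0$, \eqref{eq:na2} gives $\sum_{j\ge2}(1-\lambda_j)^n\to0$. By Lemma \ref{le:zero} and $P_Q(s>t)\le8a$, we have $\sup_QP_Q(\mathcal G^c)\to0$.

In all three cases $\delta=b-t\sim b-a$, so $\delta\ge\sqrt b$ eventually. Moreover $b/(\delta h)=1/h+t/(\delta h)\le8+o(1)$. For large $n$, Proposition \ref{pr:rate} therefore gives $E[\rho^2([m],\am)1_{\mathcal G}]\le C\eps_n^2$ with an absolute constant. Markov's inequality completes the proof. \qed

\medskip
Say that {\em shrinking confidence balls of level $1-\beta$ exist} if there are estimators $\hat\alpha_n$ and numbers $r_n\to0$ with $\limsup\sup_QP_Q(\rho(\hat\alpha_n,\am)>r_n)\le\beta$.

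\begin{corollary}\label{co:main}
Consider any sequence of spectra with $k\ge4$ and $\lambda_1<\lambda_2$.

$(a)$ An estimator that is consistent uniformly over $\mathcal P(\lambda)$ exists if and only if $\pi_n\to0$. In that case $\rho([m],\am)=O_P(\eps_n)$ uniformly, and if $\lambda_1>0$ no estimator has error $o_P(\eps_n)$ uniformly.

$(b)$ Let $n\lambda_1\to\infty$ and $0<\beta<1/2$. Shrinking confidence balls of level $1-\beta$ exist if and only if $\eps_n\to0$ and $\limsup\pi_n\le\beta$. In that case they can be centered at $[m]$, with any radii $r_n\to0$ such that $r_n/\eps_n\to\infty$.
\end{corollary}

{\bf Proof.} Part (a) combines Theorems \ref{th:lower} and \ref{th:upper}. Sufficiency in (b) follows from Theorem \ref{th:upper} by letting $M\to\infty$. For necessity, $n\lambda_1\to\infty$ implies $\max_iP(N_1=i)\to0$, so Theorem \ref{th:lower}(a) gives $\limsup\pi_n\le\beta$. Theorem \ref{th:lower}(b) with $\tau<1-2\beta$ gives $\eps_n\to0$. \qed

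\subsection{A finite sample confidence region}\label{sc:4.2}

The radii in Corollary \ref{co:main} depend on $\lambda$. We now construct a region from the data alone. For multinomial data, the apparent winner can be verified by comparing it only with the runner-up, with no correction for the number of cells (see Hung and Fithian (2019)\cite{HF}). The following lemma gives a counterpart for eigenvalues: if $\ell_1$ falls far below $a$, it is unlikely to be isolated. Here $Q$ is arbitrary, and we put
\[
g=\ell_2-\ell_1,\qquad F(x,c)=P_Q(\ell_1\le x,\ g\ge c).
\]

\begin{lemma}\label{le:gap}
For $x\ge0$ and $c>0$,
\[
a\,F(x-1,c+2)\le x(1+1/c)^2F(x,c).
\]
\end{lemma}

{\bf Proof.} Let primes refer to the matrix $S'=S-Z_nZ_n^*$. Put $\mathcal E=\{\ell_1\le x,\ g\ge c\}$ and $\mathcal E'=\{\ell_1'\le x-1,\ g'\ge c+1\}$. Since $\ell_i'\le\ell_i\le\ell_i'+1$,
\[
\{\ell_1\le x-1,\ g\ge c+2\}\subset\mathcal E'\subset\mathcal E .
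\]
We have $(S-\ell_1'I)m'=Z_nZ_n^*m'$, and $\ell_2-\ell_1'\ge c+1$ on $\mathcal E'$. On this event the component of $m'$ orthogonal to $m$ therefore has norm at most $|Z_n^*m'|/(c+1)$. It follows that $|Z_n^*m|\ge\frac c{c+1}|Z_n^*m'|$.

Now $\ell_1=\sum_r|Z_r^*m|^2$, and on $\mathcal E$ the point $[m]$ is a symmetric function of the sample. Since $Z_n$ is independent of $S'$ and $nA\succeq aI$,
\[
xP(\mathcal E)\ge nE\big[|Z_n^*m|^21_{\mathcal E}\big]
\ge\frac{c^2}{(c+1)^2}\,nE\big[|Z_n^*m'|^21_{\mathcal E'}\big]
\ge\frac{c^2}{(c+1)^2}\,aP(\mathcal E').
\]
This proves the lemma. \qed

\begin{theorem}\label{th:region}
Let $0<\beta<1$ and $L=\log(4/\beta)$, and define
\[
R_\beta=\big\{[u]:\ (\ell_2-\ell_1)\,\rho([m],[u])\le8\sqrt{\ell_1L}+20L\big\}.
\]

$(a)$ For all $n$, $k$ and $Q$, each VW antimean of $Q$ belongs to $R_\beta$ with probability at least $1-\beta$.

$(b)$ If $\beta$ is fixed, $\pi_n\to0$ and $\liminf n\lambda_1>0$, then the diameter of $R_\beta$ tends to zero in probability, uniformly over $\mathcal P(\lambda)$.
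\end{theorem}

{\bf Proof.} (a) Let $[\nu]$ be an antimean with $\|\nu\|=1$, and write $\rho=\rho([m],[\nu])$. Expanding $\nu$ in eigenvectors of $S$ gives $(\ell_2-a)_+\rho\le\|(S-aI)\nu\|$. Hence
\begin{equation}\label{eq:dk}
g\rho\le\|(S-aI)\nu\|+(a-\ell_1)_+ .
\end{equation}
If $a=0$ the right side vanishes almost surely, so assume $a>0$.

The vector $(S-aI)\nu$ is a sum of independent centered vectors of norm at most one, with total variance at most $a$. By Bernstein's inequality in Hilbert space (see Pinelis (1994)\cite{Pi}, Theorem 3.4), the norm of such a sum exceeds $t$ with probability at most $2\exp\{-t^2/(2a+2t/3)\}$. Thus, outside an event of probability $2e^{-L}$,
\begin{equation}\label{eq:bern}
\|(S-aI)\nu\|\le\sqrt{2aL}+L .
\end{equation}

For $0<u\le a$, put $c=4a/u$ and $i=\lceil2aL/u\rceil\le3aL/u$. Applying Lemma \ref{le:gap} $i$ times, and noting that $F(x,\cdot)=0$ for $x<0$, we get
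\[
F(a-u-i,\,c+2i)\le\{(1-u/a)(1+1/c)^2\}^i\le e^{-iu/(2a)}\le e^{-L}.
\]
Therefore $F(a-u-3aL/u,\,10aL/u)\le e^{-L}$, and this holds trivially for $u>a$. Take $u=2\sqrt{aL}$ and $u=a/2$. Outside an event of probability $4e^{-L}=\beta$, we then have \eqref{eq:bern} and both of the alternatives
\begin{align}
g<5\sqrt{aL}\quad&\text{or}\quad a-\ell_1<\tfrac72\sqrt{aL},\label{eq:alt1}\\
g<20L\quad&\text{or}\quad a<2\ell_1+12L.\label{eq:alt2}
\end{align}
From \eqref{eq:dk}, \eqref{eq:bern} and \eqref{eq:alt1} we obtain $g\rho\le5\sqrt{aL}+L$. By \eqref{eq:alt2}, either $g\rho<20L$, or
\[
g\rho\le5\sqrt{2\ell_1L}+(5\sqrt{12}+1)L\le8\sqrt{\ell_1L}+20L .
\]

(b) Since $\bar\pi=0$, the numbers $z$ in Case 1 and $t$ in Case 2 of the proof of Theorem \ref{th:upper} may be arbitrarily large. Hence $(\lmin(T)-a)/\sqrt a\to\infty$ in probability, uniformly in $Q$. By interlacing, $\ell_2\ge\lmin(T)$ and $\ell_1\le s=a+O_P(\sqrt a)$. Thus $g/\sqrt a\to\infty$ in probability, while $8\sqrt{\ell_1L}+20L=O_P(\sqrt a)$. \qed

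\medskip
When $\ell_1$ and $g$ have the orders of $a$ and $b-a$, the two terms of the radius have, for fixed $\beta$, the orders of the lower bounds in Theorem \ref{th:lower}(b) and Proposition \ref{pr:honest}. Very close to the threshold $g$ may be of smaller order, and there we claim only that $R_\beta$ shrinks. The constants $8$ and $20$ are not optimized, and they make the region uninformative at the sample sizes in \cite{WP}.

\subsection{Comparison with the bootstrap}\label{sc:4.3}

The {\em nonpivotal bootstrap ball} is the closed ball around $[m]$ whose radius is the $(1-\beta)$-quantile of the distance from $[m]$ to the antimean of a bootstrap resample. In the setting of Section \ref{sc:ex}, fix $u\in(\kappa,1)$. Since
\[
\Lambda(\kappa,1)-\Lambda(\kappa,u)-\Lambda(u,1)=(u-\kappa)\log(1/u)>0,
\]
there is an interval of values of $c$ for which
\begin{equation}\label{eq:window}
c\{\Lambda(\kappa,u)+\Lambda(u,1)\}<1<c\Lambda(\kappa,1).
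\end{equation}

\begin{proposition}
In the setting of Section \ref{sc:ex}, assume \eqref{eq:window}, fix $\beta\in(0,1)$, and let $Q$ give mass $\lambda_j$ to $[e_j]$. Then the diameter of $R_\beta$ tends to zero in probability, while the nonpivotal bootstrap ball is all of $\mathbb CP^{k-2}$ with probability tending to one.
\end{proposition}

{\bf Proof.} We have $\pi_n\to0$ and $a\to\infty$. So Theorem \ref{th:region}(b) applies, and $[m]=[e_1]$ with probability tending to one. Choose $\kappa'<\kappa$ such that $c\{\Lambda(\kappa',u)+\Lambda(u,1)\}<1$.

By negative association, the number of cells $2\le j<d$ with $N_j\le ub$ has variance at most its mean. By \eqref{eq:ld} this number is therefore $k^{1-c\Lambda(u,1)+o_P(1)}$. Given the sample, each such cell has a bootstrap count that is stochastically smaller than a Binomial$(n,u\lambda_2)$ variable. This count is at most $\kappa'b$ with probability at least $k^{-c\Lambda(\kappa',u)+o(1)}$.

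Applying \eqref{eq:na2} to the resample, we see that some bootstrap count is at most $\kappa'b$, with conditional probability tending to one in probability. The bootstrap count of the first cell is $(\kappa+o_P(1))b$. With conditional probability tending to one, every antimean of the resample is thus orthogonal to $e_1$, and so at distance $1$ from $[m]$. \qed

\begin{thebibliography}{99}

\bibitem{AT} K. Alam and J. R. Thompson (1972). On selecting the least probable multinomial event. {\em Ann. Math. Statist.} {\bf 43}, 1981--1990.

\bibitem{BS} R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann. Math. Statist.} {\bf 27}, 1115--1122.

\bibitem{BP} R. N. Bhattacharya and V. Patrangenaru (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. {\em Ann. Statist.} {\bf 33}, 1225--1259.

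\bibitem{EBW} J. Eldridge, M. Belkin and Y. Wang (2018). Unperturbed: spectral analysis beyond Davis-Kahan. {\em Algorithmic Learning Theory}. arXiv:1706.06516.

\bibitem{Ga} J. Gao (2015). Quantum union bounds for sequential projective measurements. {\em Phys. Rev. A} {\bf 92}, 052331.

\bibitem{HK} T. Hotz and F. Kelma (2016). Non-asymptotic confidence sets for extrinsic means on spheres and projective spaces. arXiv:1602.04117.

\bibitem{HEH} S. Hundrieser, B. Eltzner and S. F. Huckemann (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290.

\bibitem{HF} K. Hung and W. Fithian (2019). Rank verification for exponential families. {\em Ann. Statist.} {\bf 47}, 758--782.

\bibitem{Ja} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford (2016). Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. {\em Conference on Learning Theory}, 1147--1164.

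\bibitem{JP} K. Joag-Dev and F. Proschan (1983). Negative association of random variables with applications. {\em Ann. Statist.} {\bf 11}, 286--295.

\bibitem{Ke} D. G. Kendall (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. {\em Bull. London Math. Soc.} {\bf 16}, 81--121.

\bibitem{Ma} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp (2014). Matrix concentration inequalities via the method of exchangeable pairs. {\em Ann. Probab.} {\bf 42}, 906--945.

\bibitem{PGY} V. Patrangenaru, R. Guo and K. D. Yao (2016). Nonparametric inference for location parameters via Fr\'echet functions. {\em Second International Symposium on Stochastic Models in Reliability Engineering, Life Science and Operations Management}, 254--262.

\bibitem{Pi} I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.} {\bf 22}, 1679--1706.

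\bibitem{Tr} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.} {\bf 12}, 389--434.

\bibitem{Tr2} J. A. Tropp (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.

\bibitem{VL} V. Q. Vu and J. Lei (2013). Minimax sparse principal subspace estimation in high dimensions. {\em Ann. Statist.} {\bf 41}, 2905--2947.

\bibitem{Wa} M. Wahl (2022). Lower bounds for invariant statistical models with applications to principal component analysis. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 58}, 1565--1589.

\bibitem{WP} Y. Wang and V. Patrangenaru (2018). Nonparametric confidence regions for Veronese-Whitney means and antimeans on planar Kendall shape spaces. arXiv:1806.08683.

\end{thebibliography}
\end{document}
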